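\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pre}{Proposition}
\newtheorem{col}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EX}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Interior-point Methods Use a Nearly Optimal Number of Passes for High-accuracy Two-agent Optimization on Vector and Semidefinite Matrix Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many passes an incremental method needs to minimize a sum of Lipschitz convex functions held by different agents. Each agent knows its own function completely and may compute anything. Only the length of the messages is limited. In the first part of the paper, we show that on the Euclidean ball of $\R^d$, for every fixed $\eta>0$, two agents need $\Omega(\min\{1/\epsilon,\ d^{1/2-\eta}\log(1/\epsilon)\})$ passes to reach accuracy $\epsilon$. On the set of $n\times n$ positive semidefinite matrices of unit trace, with the trace norm, they need $\Omega(\min\{1/\epsilon,\ n^{1-\eta}\log(1/\epsilon)\})$ passes. The bounds cover randomized methods. They hold as long as the message length and $\log(1/\epsilon)$ are at most exponential in a small power of the dimension. Classical splitting and interior-point methods, with messages of polynomial length, match the first bound up to the factor $d^\eta$, and match the second up to $n^\eta$ when $\epsilon\le1/n$. In the second part, we consider linear programs with $d$ variables and polynomially many constraints. We show that a streaming algorithm whose memory is bounded by any fixed polynomial in $d$ needs $d^{1/2-\eta}$ passes to reach accuracy $1/d$. Hence the exponent $1/2$ attained by streaming interior-point methods is optimal. Both parts rest on a hashing scheme that encodes $T$ steps of pointer chasing in a well-conditioned convex problem with $T^{2+\eta}$ variables.
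\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the amount of interaction needed in cooperative multi-agent optimization. We consider the problem
\begin{align}\label{eq:problem}
\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)\triangleq f_1(x)+f_2(x),
\end{align}
where $f_i$ is a Lipschitz convex function known only to agent $i$. The set $\mathcal X$ is either the Euclidean unit ball of $\R^d$ or the spectraplex $\mathcal B\triangleq\{X\in\mathbb S_n: X\succeq0,\ \mathrm{tr}(X)=1\}$. An incremental method visits the agents in cyclic order, and one cycle is called a pass. For finite sums over $\mathcal B$, \cite{MYF19} proposed the matrix mirror descent incremental subgradient (M-MDIS) method, with an error bound of order $1/\sqrt t$ after $t$ passes. They pointed to the delay that each pass causes, and they left faster methods as a direction for research. We ask how fast any method can be.

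Two families of methods give the classical upper bounds. In Euclidean space, splitting methods (\cite{LM79}) and related primal-dual methods (\cite{SBBLM18}) use $\mathcal O(1/\epsilon)$ passes. Interior-point methods (\cite{NN94}) use $\mathcal O(\sqrt d\log(d/\epsilon))$ Newton steps, and each step takes one pass if a Hessian can be transmitted. For linear programs, \cite{LSZZZ23} obtained a streaming interior-point method with $\widetilde{\mathcal O}(\sqrt d\log(1/\epsilon))$ passes and $\widetilde{\mathcal O}(d^2)$ memory.

Most lower bounds restrict the form of the method. \cite{AS15} and \cite{SBBLM18} proved that $\Omega(1/\epsilon)$ rounds are needed when the iterates obey a span-type condition. Their hard functions have short descriptions, so an unrestricted agent could send its whole function at once. The same is true of the $\widetilde\Omega(\sqrt d)$ bound of \cite{BJLLS19} for parallel oracle queries. Lower bounds for interior-point methods, such as that of \cite{AGV22}, apply to methods that follow a central path.

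Communication complexity removes such restrictions. Starting with \cite{TL87}, work in that model has mainly counted the total number of bits (\cite{VWW20,GLPSWY24}). That number is polynomial in $d$ and $\log(1/\epsilon)$, so it cannot force many rounds once the messages have large polynomial length. \cite{CC07} and \cite{AKZ19} proved pass lower bounds for linear programs in the plane, which are at most logarithmic in the number of constraints. \cite{ACK19} proved polynomial pass lower bounds for graph problems under subquadratic memory. We are not aware of an earlier lower bound that grows polynomially in $d$ at inverse-polynomial accuracy and allows arbitrary messages of any polynomial length.

In the first part of the paper, we prove such a bound with the optimal exponent. Let $w=\sqrt d$ for the ball and $w=n$ for the spectraplex. Theorem \ref{thm:main} shows that, for every fixed $\eta>0$, Problem \eqref{eq:problem} requires
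\[
\Omega\big(\min\{1/\epsilon,\ w^{1-\eta}\log(1/\epsilon)\}\big)
\]
passes, provided that the message length and $\log(1/\epsilon)$ are at most $2^{w^c}$, where $c>0$ depends on $\eta$. On the ball, the better of the two classical methods is therefore optimal up to the factor $w^\eta$. On the spectraplex, this is true of the interior-point method when $\epsilon\le1/n$. In the second part, Theorem \ref{thm:lp} gives a bound of $d^{1/2-\eta}$ passes for linear programs of polynomial size and algorithms with polynomial memory. Table \ref{tbl:comp} compares these results with earlier ones.

Both proofs reduce from pointer chasing, in which the agents alternately apply $T$ private tables to a symbol. The tables must be too large to send, so a symbol has to be represented by a short fingerprint vector. Fingerprints of different symbols are only nearly orthogonal. If their errors add up over all $T$ steps, then each fingerprint needs about $T^2$ coordinates, and the dimension is $T^3$. We instead place the fingerprint of each step in one of about $T$ buckets. The bucket is selected by hashing symbols seen at earlier checkpoints, with the digits of the current time serving as the hash seeds. Each time two paths separate, this causes only $T^\eta$ false bucket collisions. Very short fingerprints then suffice, and the dimension drops to $T^{2+\mathcal O(\eta)}$.

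\begin{table}[ht]
\footnotesize\centering
\caption{Comparison of bounds on the number of passes}\label{tbl:comp}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Problem & Methods & Passes\\ \hline
\cite{MYF19} & spectraplex & M-MDIS & $\widetilde{\mathcal O}(n/\epsilon^2)$\\ \hline
\cite{SBBLM18} & ball & primal-dual & $\mathcal O(1/\epsilon)$\\ \hline
\cite{LSZZZ23} & LP & interior-point & $\widetilde{\mathcal O}(\sqrt d\log(1/\epsilon))$\\ \hline
\cite{AS15} & ball & span-type & $\Omega(1/\epsilon)$\\ \hline
\textbf{Theorem \ref{thm:main}} & ball & all$^\dagger$ & $\Omega(\min\{1/\epsilon,\,d^{1/2-\eta}\log(1/\epsilon)\})$\\ \hline
\textbf{Theorem \ref{thm:main}} & spectraplex & all$^\dagger$ & $\Omega(\min\{1/\epsilon,\,n^{1-\eta}\log(1/\epsilon)\})$\\ \hline
\textbf{Theorem \ref{thm:lp}} & LP, $\epsilon=1/d$ & all$^\ddagger$ & $\Omega(d^{1/2-\eta})$\\ \hline
\end{tabular}

\smallskip
LP: \textit{linear program}. \quad $^\dagger$\textit{Message length and $\log(1/\epsilon)$ at most $2^{w^c}$.} \quad $^\ddagger$\textit{Memory polynomial in $d$.}
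\end{table}

\begin{rem}
The lower bounds extend to any number of agents on a cycle, because agent 2 can simulate further agents whose functions are zero. The matching upper bounds for general convex functions are proved for two agents, and they do not count local computation.
\end{rem}

Section \ref{sec:motiv} describes the source problems. Section \ref{sec:pre} defines the model and the hashing scheme. Section \ref{sec:coop} treats Problem \eqref{eq:problem}, Section \ref{sec:lp} treats linear programs, and Section \ref{sec:conclusion} concludes. Two standard arguments are given in the Appendix.

\textbf{Notation}: $\mathbb S_n$ is the set of real symmetric $n\times n$ matrices. For matrices, $\ip AB\triangleq\mathrm{tr}(A^TB)$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$; the dual of the trace norm is the spectral norm. We write $t_+\triangleq\max\{t,0\}$, $\mathbf 1[\cdot]$ for an indicator, and $\mathbb F_q=\{0,\ldots,q-1\}$ for the field of prime order $q$.

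\section{Motivation and Source Problems}\label{sec:motiv}
Two kinds of problems lead to our model.
\begin{itemize}
\item[(a)] \textit{Distributed estimation of a normalized covariance matrix.} Each agent holds a large data set, which defines a convex loss $f_i$ on $\mathcal B$. Losses such as a maximum of absolute residuals are nonsmooth. The data cannot be transmitted, but an agent may solve hard local subproblems and send sketches, Hessians or selected samples. M-MDIS sends one primal and one dual matrix per visit. We want to know how much delay can be saved by richer messages.
\item[(b)] \textit{Linear programs in a data stream.} A program has $d$ variables and far more constraints than can be stored. An algorithm reads the constraints in a fixed order, several times, using $S$ bits of memory. Suppose that agent 1 holds the first part of the stream and agent 2 holds the rest. They can run the algorithm by handing its memory to each other, so lower bounds for two agents apply to streaming.
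\end{itemize}

\section{Preliminaries}\label{sec:pre}
We first state the assumption on Problem \eqref{eq:problem} and define the class of methods.

\begin{assumption}\label{ass:main}
The functions $f_1,f_2$ are convex and $1$-Lipschitz on $\mathcal X$, and one of the following holds:
\begin{itemize}
\item[(a)] $\mathcal X$ is the unit ball of $\R^d$, the norm is Euclidean, and $w\triangleq\sqrt d$.
\item[(b)] $\mathcal X=\mathcal B\subset\mathbb S_n$, the norm is the trace norm, and $w\triangleq n$.
\end{itemize}
\end{assumption}

\begin{defn}[Incremental method]\label{def:method}
A method with $p\ge1$ passes and message length $S$ has $2p$ turns, taken alternately by agents 1 and 2. In each turn the agent sends $S$ bits. These may depend arbitrarily on its input, the earlier messages and shared randomness. In the last turn, agent 2 also outputs a point $\hat x\in\mathcal X$. The method has accuracy $\epsilon$ if, for every admissible pair $f_1,f_2$, we have $f(\hat x)\le\min_{\mathcal X}f+\epsilon$ with probability at least $2/3$.
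\end{defn}

Next, we recall pointer chasing. Let $\Sigma$ be an alphabet of $B$ symbols, one of which is called $0$. Fix a map $\chi:\Sigma\to\{-1,1\}$ that takes each value on at most $(B+1)/2$ symbols. There are $K$ tables $\pi_1,\ldots,\pi_K:\Sigma\to\Sigma$. Agent 1 holds those with odd index and agent 2 those with even index. The \emph{true path} is given by $a^*_0=0$ and $a^*_{k+1}=\pi_{k+1}(a^*_k)$. The following is a form of the bound of \cite{NW93}; see also \cite{Y20}. Its proof is in the Appendix.

\begin{lemma}[Pointer chasing]\label{lem:pointer}
Let $K\ge2$ be even and suppose that
\begin{align}\label{eq:big}
K^3(S+\log_2B)\le B/100.
\end{align}
If a protocol with $p$ passes and message length $S$ lets agent 2 determine $\chi(a^*_K)$ with probability at least $2/3$ for all tables, then $p\ge K/2$.
\end{lemma}

We now describe the hashing scheme. Its parameters are integers $r,\ell\ge1$, an odd prime $b$, and a prime $Q\in[4b^2,8b^2]$. We set
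\[
\Sigma\triangleq\{0,\ldots,b-1\}^\ell,\qquad B=b^\ell,\qquad\kappa\triangleq\ell(r+2),\qquad\delta\triangleq\kappa/Q,\qquad D\triangleq2b^rQ^2.
\]
Throughout, we require $\kappa^{r+1}\le b$. It follows that
\begin{align}\label{eq:param}
2\le\kappa\le b,\qquad \delta\le b\kappa^r\delta\le\tfrac14,\qquad D\le128\,b^{r+4}.
\end{align}

\textit{Fingerprints.} A word $s$ of at most $r+2$ symbols has at most $\kappa$ digits. We read these as the coefficients of a polynomial $P_s$ of degree less than $\kappa$. Distinct words of equal length give polynomials that agree at fewer than $\kappa$ points, both over $\mathbb F_b$ and over $\mathbb F_Q$. Let $\varphi(s)\in\R^{Q^2}$ be $Q^{-1/2}$ times the indicator vector of the graph of $P_s$ over $\mathbb F_Q$. This is the usual Reed--Solomon fingerprint. For distinct words of equal length,
\begin{align}\label{eq:finger}
\ip{\varphi(s)}{\varphi(s)}=1,\qquad0\le\ip{\varphi(s)}{\varphi(s')}\le\delta.
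\end{align}

\textit{Records.} Consider the complete $b$-ary tree of height $r$ whose leaves, from left to right, are the times $0,\ldots,b^r-1$. Let $k(v)$ be the leftmost leaf under the node $v$, and let $\mathrm{ch}(v)$ be the set of children of $v$. For a sequence $a=(a_0,\ldots,a_{b^r-1})$ of symbols, the \emph{record} at time $k$ is the word
\[
\rho_k(a)\triangleq\big(a_{b^h\lfloor k/b^h\rfloor}\big)_{h=0}^r.
\]
It lists the current symbol and the symbol at the starting time of each ancestor of $k$.

\textit{Labels.} Each node $v$ of depth $j$ receives a \emph{label} $\lambda_v(a)\in\mathbb F_b^j$. The root has the empty label. If $v'$ is child number $i\in\mathbb F_b$ of $v$, then
\begin{align}\label{eq:label}
\lambda_{v'}(a)\triangleq\big(\lambda_v(a),\ P_{\rho_{k(v)}(a)}(i)\bmod b\big).
\end{align}
The label $\lambda_k(a)$ of a leaf is the bucket used at time $k$. Note that all children of $v$ hash the same record.

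\begin{lemma}\label{lem:basic}
For sequences $a,a'$, let $M_v\triangleq\mathbf1[\lambda_v(a)=\lambda_v(a')]$ and $E_k\triangleq\mathbf1[\rho_k(a)=\rho_k(a')]$.
\begin{itemize}
\item[(i)] If $E_k=1$ and $a_{k+1}=a'_{k+1}$, then $E_{k+1}=1$.
\item[(ii)] If $E_{k(v)}=1$, then $M_v=1$ and $M_{v'}=1$ for all $v'\in\mathrm{ch}(v)$. In particular, $E_k\le M_k$.
\item[(iii)] If $E_{k(v)}=0$, then $\sum_{v'\in\mathrm{ch}(v)}M_{v'}\le\kappa M_v$.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$ The time $b^h\lfloor(k+1)/b^h\rfloor$ equals either $k+1$ or $b^h\lfloor k/b^h\rfloor$.

$(ii)$ If $\bar v$ is an ancestor of $v$, then every time used in $\rho_{k(\bar v)}$ is also used in $\rho_{k(v)}$. By \eqref{eq:label}, the record $\rho_{k(v)}(a)$ therefore determines the labels of $v$ and of its children.

$(iii)$ Child number $i$ has $M_{v'}=1$ only if $M_v=1$ and the polynomials of the two distinct records agree at $i$. They agree at fewer than $\kappa$ points.
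\end{proof}

The next inequality will bound the number of false collisions. We state it for real numbers because Section \ref{sec:lp} applies it to fractional points.

\begin{lemma}[Tree inequality]\label{lem:tree}
Let real numbers $M_v$ and $G_k$ be given for all nodes $v$ and all leaves $k$.  Define
\[
L\triangleq\sum_{k=0}^{b^r-2}(G_k-G_{k+1})_+,\qquad
V\triangleq\sum_{v\ \mathrm{internal}}\Big(\sum_{v'\in\mathrm{ch}(v)}(M_{v'}-G_{k(v)})-\kappa(M_v-G_{k(v)})\Big)_+.
\]
Then
\[
\sum_{k=0}^{b^r-1}(M_k-G_k)\le\kappa^r\big((M_{\mathrm{root}}-G_0)_++V+bL\big).
\]
\end{lemma}
\begin{proof}
Let $W_h$ be the sum of $M_v-G_{k(v)}$ over the nodes of height $h$. For a child $v'$ of $v$, write
\[
M_{v'}-G_{k(v')}=(M_{v'}-G_{k(v)})+(G_{k(v)}-G_{k(v')}).
\]
The last term is at most the sum of $(G_k-G_{k+1})_+$ over $k(v)\le k<k(v')$. Each node has $b$ children, and nodes of equal height cover disjoint sets of leaves. Summing over the children of all nodes of height $h$ gives $W_{h-1}\le\kappa W_h+V+bL$. The claim follows from $W_r=M_{\mathrm{root}}-G_0$ and $1+\kappa+\cdots+\kappa^{r-1}\le\kappa^r$.
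\end{proof}

\section{Cooperative Multi-agent Problems}\label{sec:coop}
\subsection{Lower Bound Analysis}
Fix an even integer $T$ with $2\le T\le b^r-1$. We work in $\R^{(T+1)\times D}$, with rows indexed by $0,\ldots,T$. In this subsection, $\|\cdot\|$ is the Frobenius norm under Assumption \ref{ass:main}(a) and the trace norm under Assumption \ref{ass:main}(b). Two sequences $a,a'$ \emph{fork} at $k$ if $a_k=a'_k$ and $a_{k+1}\ne a'_{k+1}$. Two sequences that obey the tables of agent 1 can fork only at odd times, and two that obey the tables of agent 2 can fork only at even times. The next lemma detects this difference with one inner product.

\begin{lemma}[Separating matrices]\label{lem:sep}
There is an absolute constant $c_0\in(0,1)$ such that the following holds with $\mu\triangleq c_0/T$. To each $a\in\Sigma^{T+1}$ one can assign matrices $z(a),u(a)$, whose last rows are zero, such that $\|z(a)\|\le1$, $\|u(a)\|_*\le1$ and $\ip{u(a)}{z(a)}=0$. Moreover, if $a\ne a'$ and $a_0=a'_0$, then
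\begin{align}\label{eq:sep}
\begin{aligned}
\ip{u(a)}{z(a')}&\le-\mu&&\text{if $a,a'$ fork only at odd times,}\\
\ip{u(a)}{z(a')}&\ge\mu&&\text{if $a,a'$ fork only at even times.}
\end{aligned}
\end{align}
\end{lemma}
\begin{proof}
Extend each sequence by the symbol $0$ beyond time $T$. For a leaf label $\beta$, let $e_\beta\in\R^{b^r}$ be the corresponding coordinate vector. Let $\rho_k^+(a)$ be the word $\rho_k(a)$ followed by $a_{k+1}$. For $0\le k<T$, define row $k$ of the matrices $\tilde z(a)$ and $\tilde u(a)$ by
\begin{align*}
\tilde z_k(a)&\triangleq e_{\lambda_k(a)}\otimes\big(\varphi(\rho_k(a)),\ \varphi(\rho_k^+(a))\big),\\
\tilde u_k(a)&\triangleq(-1)^k\,e_{\lambda_k(a)}\otimes\big(\varphi(\rho_k(a)),\ -\varphi(\rho_k^+(a))\big),
\end{align*}
and let row $T$ be zero. In the notation of Lemma \ref{lem:basic}, we have $\ip{\tilde u(a)}{\tilde z(a')}=\sum_{k<T}(-1)^k\gamma_k$, where
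\[
\gamma_k\triangleq M_k\Big(\ip{\varphi(\rho_k(a))}{\varphi(\rho_k(a'))}-\ip{\varphi(\rho^+_k(a))}{\varphi(\rho^+_k(a'))}\Big).
\]
By \eqref{eq:finger} and Lemma \ref{lem:basic}(ii), there are three cases:
\begin{itemize}
\item If $E_k=1$ and $a_{k+1}=a'_{k+1}$, then $\gamma_k=0$. In particular, $\ip{\tilde u(a)}{\tilde z(a)}=0$.
\item If $E_k=1$ and $a_{k+1}\ne a'_{k+1}$, then $\gamma_k\in[1-\delta,1]$. We call such a $k$ a \emph{split}.
\item If $E_k=0$, then $|\gamma_k|\le\delta M_k$.
\end{itemize}
Let $a\ne a'$ and $a_0=a'_0$. Then $E_0=1$, and the number $N$ of splits is at least one. Apply Lemma \ref{lem:tree} with $G_k=E_k$. Lemma \ref{lem:basic}(i) gives $L\le N$, and parts (ii) and (iii) give $V=0$. Using \eqref{eq:param}, we obtain
\[
\sum_{k<T:\,E_k=0}|\gamma_k|\le\delta\sum_{k=0}^{b^r-1}(M_k-E_k)\le\delta\kappa^rbN\le\frac N4.
\]
Every split is a fork. If all forks are at odd times, then
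\[
\ip{\tilde u(a)}{\tilde z(a')}\le-\tfrac34N+\tfrac14N\le-\tfrac12.
\]
If all forks are at even times, the inner product is at least $1/2$ by the same argument.

It remains to normalize. Each nonzero row has Euclidean norm $\sqrt2$. Both Frobenius norms thus equal $\sqrt{2T}$, which settles the Frobenius case.

For the trace norm, draw independent Haar orthogonal matrices $O_0,\ldots,O_{T-1}$ of order $D$. Apply $O_k$ to row $k$ of every $\tilde z(a)$ and $\tilde u(a)$. This preserves all the inner products above, and $\|\tilde z(a)\|\le\sqrt2\,T$ by the triangle inequality. For a fixed $a$, the $T\le D$ nonzero rows of $\tilde u(a)$ are now independent and uniform on the sphere of radius $\sqrt2$. The spectral norm of such a matrix is at most an absolute constant $C_0$ with probability at least $1-2e^{-D}$ (\cite{V12}, Theorem 5.39). The number of sequences is $B^{T+1}\le\exp(b^{r+2})\le e^{D/2}$. Hence some choice of the $O_k$ gives $\|\tilde u(a)\|_*\le C_0$ for all $a$. We divide $\tilde z$ by $\sqrt2\,T$ and $\tilde u$ by $C_0$.
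\end{proof}

Next, we nest $J$ copies of this construction at decreasing scales. This multiplies the length of the path by $J$ and adds no variables. Recursive rescaling was used for planar problems by \cite{CC07} and \cite{AKZ19}.

\begin{lemma}\label{lem:nest}
Let Assumption \ref{ass:main} hold with $w\ge129\,b^{r+4}$, and let $c_1\triangleq c_0/80$. Let $J\ge1$, and suppose that $K\triangleq TJ$ satisfies \eqref{eq:big}. If $\epsilon\le(c_1/T)^{2J-1}$, then every method with message length $S$ and accuracy $\epsilon$ uses at least $TJ/2$ passes.
\end{lemma}
\begin{proof}
Call $a\in\Sigma^{K+1}$ a path if $a_0=0$. For $0\le j<J$, its \emph{phase} $j$ is $(a_{jT},\ldots,a_{(j+1)T})$. Let $z^j,u^j$ be the matrices that Lemma \ref{lem:sep} assigns to this phase. With $\theta\triangleq\mu/12$, define
\[
Z(a)\triangleq\sum_j\theta^jz^j,\qquad U(a)\triangleq\sum_j\theta^ju^j,\qquad h(a)\triangleq\sum_{i<j}\theta^{i+j}\ip{u^i}{z^j}.
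\]
Then $\|Z(a)\|\le2$ and $\|U(a)\|_*\le2$. Consider the affine function $A_a(Y)\triangleq h(a)+\ip{U(a)}{Y-Z(a)}$. For a second path $\bar a$ with matrices $\bar z^j,\bar u^j$, expanding the definitions gives
\begin{align}\label{eq:expand}
A_a(Z(\bar a))-h(\bar a)=\sum_{i\ge j}\theta^{i+j}\ip{u^i}{\bar z^j-z^j}+\sum_{i<j}\theta^{i+j}\ip{u^i-\bar u^i}{\bar z^j}.
\end{align}
Suppose that $a\ne\bar a$, and let $t$ be the first phase in which they differ. All terms with $\min\{i,j\}<t$ vanish. The term with $i=j=t$ equals $\theta^{2t}\ip{u^t}{\bar z^t}$. The absolute values of the remaining terms sum to at most
\[
2\theta^{2t}\big((1-\theta)^{-2}-1\big)\le6\theta^{2t+1}=\tfrac12\mu\theta^{2t}.
\]

Let $\mathcal P_i$ be the set of paths that satisfy $a_{k+1}=\pi_{k+1}(a_k)$ for every table $\pi_{k+1}$ of agent $i$. The true path $a^*$ belongs to both sets. Take $\bar a=a^*$ in \eqref{eq:expand}. Phase $t$ of the two paths begins with the same symbol, and it begins at an even time. So \eqref{eq:sep} applies. With $\tau\triangleq\mu\theta^{2J-2}/4$, we get
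\begin{align}\label{eq:margin}
\begin{aligned}
A_a(Z(a^*))&\le h(a^*)-2\tau&&\text{for }a\in\mathcal P_1\setminus\{a^*\},\\
A_a(Z(a^*))&\ge h(a^*)+2\tau&&\text{for }a\in\mathcal P_2\setminus\{a^*\}.
\end{aligned}
\end{align}

Let $R$ be the matrix whose only nonzero entry is a $1$ at the start of the last row. Define
\[
g_1(Y)\triangleq\max_{a\in\mathcal P_1}\big\{A_a(Y)-\tau\chi(a_K)\ip RY\big\},\qquad g_2(Y)\triangleq\max_{a\in\mathcal P_2}\{-A_a(Y)\}.
\]
Each $g_i$ is convex and $3$-Lipschitz, and it depends only on the tables of agent $i$. The point $Y^*\triangleq Z(a^*)+\chi(a^*_K)R$ has norm at most $3$. Since $R$ is orthogonal to all $Z(a)$ and $U(a)$, relation \eqref{eq:margin} gives $g_1(Y^*)\le h(a^*)-\tau$ and $g_2(Y^*)\le-h(a^*)$. On the other hand, we may choose $a=a^*$ in both maxima. Therefore,
\begin{align}\label{eq:decode}
(g_1+g_2)(Y^*)\le-\tau,\qquad(g_1+g_2)(Y)\ge-\tau\chi(a_K^*)\ip RY\quad\text{for all }Y.
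\end{align}

We now construct a linear map $\Pi$ of norm at most one such that $\Pi(\mathcal X)$ contains every $Y$ with $\|Y\|\le1/2$. For the ball, $(T+1)D\le w^2=d$, and we use a coordinate projection. For the spectraplex, $T+1+D\le n$, and we let $\Pi X$ be the block formed by the first $T+1$ rows and the next $D$ columns of $X$. Indeed, let $Y=V_1\Lambda V_2^T$ be a thin singular value decomposition with $\|Y\|\le1/2$. The matrix
\[
\begin{pmatrix}V_1\Lambda V_1^T&Y\\Y^T&V_2\Lambda V_2^T\end{pmatrix}
\]
is positive semidefinite with trace at most one. After padding it with zeros and adding a nonnegative multiple of the identity, we obtain a point of $\mathcal B$ that $\Pi$ maps to $Y$.

Set $f_i(x)\triangleq g_i(6\Pi x)/18$. These functions satisfy Assumption \ref{ass:main}, and $\min_{\mathcal X}f\le-\tau/18$. We also have $\epsilon\le(\mu/80)^{2J-1}\le\tau/20$. Thus an output of accuracy $\epsilon$ has $f(\hat x)<0$. By \eqref{eq:decode}, the sign of $\ip R{\Pi\hat x}$ is then $\chi(a^*_K)$. Lemma \ref{lem:pointer} completes the proof.
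\end{proof}

We can now prove the main result.

\begin{thm}[Number of passes]\label{thm:main}
For every $\eta\in(0,1)$ there are constants $c>0$ and $w_0$ with the following property. Consider Problem \eqref{eq:problem} under Assumption \ref{ass:main} with $w\ge w_0$. Let $\epsilon\in(0,1/2]$, and suppose that $S\le2^{w^c}$ and $\log_2(1/\epsilon)\le2^{w^c}$. Then every incremental method with message length $S$ and accuracy $\epsilon$ uses at least
\[
c\,\min\big\{1/\epsilon,\ w^{1-\eta}\log_2(1/\epsilon)\big\}
\]
passes.
\end{thm}
\begin{proof}
Fix $r$ with $r/(r+4)>1-\eta$. Let $b$ be the largest prime with $129\,b^{r+4}\le w$. By Bertrand's postulate, $b=\Theta(w^{1/(r+4)})$ and a suitable prime $Q$ exists. Let $\ell\triangleq\lfloor b^{1/(r+1)}/(r+2)\rfloor$, so that $\kappa^{r+1}\le b$. If $c$ is small and $w$ is large, then $B=b^\ell\ge2^{w^{2c}}$. For large $w$, relation \eqref{eq:big} therefore holds for all $K\le w\,2^{w^c}$. We distinguish three cases.

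If $c_1/\epsilon<2$, the claim follows from $p\ge1$.

If $2\le c_1/\epsilon<b^r$, let $J=1$ and let $T$ be the largest even integer not exceeding $c_1/\epsilon$. Lemma \ref{lem:nest} gives $p\ge T/2\ge c_1/(4\epsilon)$.

If $c_1/\epsilon\ge b^r$, let $T=b^r-1$ and let $J$ be the largest integer with $(T/c_1)^{2J-1}\le1/\epsilon$. Then $1\le J\le\log_2(1/\epsilon)$ and $(T/c_1)^{3J}>1/\epsilon$. Lemma \ref{lem:nest} gives
\[
p\ge\frac{T\log_2(1/\epsilon)}{6\log_2(T/c_1)}.
\]
Since $T=\Theta(w^{r/(r+4)})$, the right-hand side is at least $w^{1-\eta}\log_2(1/\epsilon)$ for large $w$.
\end{proof}

\subsection{Matching Methods}
The upper bounds come from classical methods: Peaceman--Rachford splitting and short-step path following. The Appendix verifies that they can be run with short messages.

\begin{pre}\label{pre:upper}
Let Assumption \ref{ass:main} hold with $w\ge2$, and let $\epsilon\in(0,1/2]$. Accuracy $\epsilon$ is attained by deterministic methods with the following resources:
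\begin{itemize}
\item[(i)] on the ball, $\mathcal O(1/\epsilon)$ passes and message length $\mathcal O(d\log(d/\epsilon))$;
\item[(ii)] on either set, $\mathcal O(w\log(w/\epsilon))$ passes and message length $\mathcal O(w^4\log(w/\epsilon))$.
\end{itemize}
\end{pre}

\begin{col}\label{col:tight}
In the setting of Theorem \ref{thm:main}, suppose also that $S\ge Cw^4\log(w/\epsilon)$ for a sufficiently large absolute constant $C$. Let $p^*$ be the least number of passes that attains accuracy $\epsilon$. The following statements hold with constants that depend only on $\eta$.
\begin{itemize}
\item[(i)] On either set, if $\epsilon\le1/w$, then $p^*=\Omega(w^{1-\eta}\log(1/\epsilon))$ and $p^*=\mathcal O(w\log(1/\epsilon))$.
\item[(ii)] On the ball, $p^*$ is within a factor $\mathcal O(d^{\eta/2})$ of $\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$. If $\epsilon\ge d^{-(1-\eta)/2}$, then $p^*=\Theta(1/\epsilon)$.
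\end{itemize}
\end{col}
\begin{proof}
If $\epsilon\le1/w$, then $\log(w/\epsilon)\le2\log(1/\epsilon)$ and $1/\epsilon\ge w^{1-\eta}\epsilon^{-\eta}\ge\eta\,w^{1-\eta}\ln(1/\epsilon)$. If $\epsilon>1/w$, then $1/\epsilon\le w\log_2(1/\epsilon)$. Both statements now follow from Theorem \ref{thm:main} and Proposition \ref{pre:upper}.
\end{proof}

\section{Linear Programs in Data Streams}\label{sec:lp}
The functions in Lemma \ref{lem:nest} have exponentially many affine pieces. In this section, we show that the exponent $1/2$ is already needed for explicit linear programs of polynomial size.

Let $T=b^r-1$, and let tables $\pi_1,\ldots,\pi_T$ be given. The program has the following variables, all restricted to $[-1,1]$:
\begin{itemize}
\item $x[v,\beta]$ for each node $v$ other than the root and each possible label $\beta$ of $v$;
\item $y[k,\beta,i,j]$ for each leaf $k$, each $\beta\in\mathbb F_b^r$, and $i,j\in\mathbb F_Q$;
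\item one scalar $\sigma$.
\end{itemize}
There are at most $2b^{2r}+b^{2r}Q^2+1\le D^2$ variables. For each $a\in\Sigma^{T+1}$ with $a_0=0$, define the affine forms
\[
M^a_{\mathrm{root}}\triangleq1,\qquad M_v^a\triangleq x[v,\lambda_v(a)],\qquad G_k^a\triangleq\frac1Q\sum_{i\in\mathbb F_Q}y\big[k,\lambda_k(a),i,P_{\rho_k(a)}(i)\bmod Q\big].
\]
The goal is to maximize $\sigma$ subject to the following constraints for all such $a$:
\begin{align}
1&\le G_0^a,\label{c:start}\\
G_k^a&\le M_k^a&&\text{for }0\le k\le T,\label{c:leaf}\\
G_k^a-G_{k+1}^a&\le2\delta(M_k^a-G_k^a)&&\text{for $k<T$ with }a_{k+1}=\pi_{k+1}(a_k),\label{c:step}\\
\sum_{v'\in\mathrm{ch}(v)}(M^a_{v'}-G^a_{k(v)})&\le\kappa(M_v^a-G^a_{k(v)})&&\text{for internal nodes }v,\label{c:node}\\
4G_T^a-3&\le\chi(a_T)\,\sigma.\label{c:out}
\end{align}
Each constraint depends on $a$ through a single record. For \eqref{c:step}, this is because $\rho_k(a)$ and $\pi_{k+1}$ determine $\rho_{k+1}(a)$. Hence \eqref{c:start}--\eqref{c:out} comprise at most $5b^rB^{r+1}$ distinct constraints. Only \eqref{c:step} involves the tables, and each such constraint involves one table.

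\begin{lemma}\label{lem:lp}
(i) The program is feasible. (ii) If a point violates each of \eqref{c:start}--\eqref{c:out} by at most $\zeta\ge0$, then it satisfies $\chi(a_T^*)\,\sigma\ge1-17\,b^r\zeta$. In particular, the optimal value is $\chi(a_T^*)$.
\end{lemma}
\begin{proof}
$(i)$ Set $\sigma=\chi(a_T^*)$. Set to one every variable that occurs in some $M_v^{a^*}$ or $G_k^{a^*}$, and set the remaining variables to zero. Fix $a$, and let $M_v,E_k$ be as in Lemma \ref{lem:basic} for the pair $a,a^*$. Then $M_v^a=M_v$. By \eqref{eq:finger}, we have $G_k^a=1$ if $E_k=1$, and $0\le G_k^a\le\delta M_k$ otherwise. This gives \eqref{c:start} and \eqref{c:leaf}.

Consider \eqref{c:step}. If $E_k=1$, then $a_{k+1}=a^*_{k+1}$, so $E_{k+1}=1$ and both sides vanish. If $E_k=0$, the left-hand side is at most $\delta M_k$, and the right-hand side is at least $2\delta(1-\delta)M_k$.

Consider \eqref{c:node}. If $E_{k(v)}=1$, both sides vanish by Lemma \ref{lem:basic}(ii). Otherwise, Lemma \ref{lem:basic}(iii) bounds the left-hand side by $\kappa M_v-bG^a_{k(v)}$, and we use $b\ge\kappa$.

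Finally, \eqref{c:out} holds with equality if $E_T=1$. If $E_T=0$, its left-hand side is at most $-2$.

$(ii)$ We use only the constraints with $a=a^*$, and we omit the superscript. Let $L$ and $V$ be as in Lemma \ref{lem:tree}, and let $W\triangleq\sum_{k=0}^T(M_k-G_k)$. Constraints \eqref{c:leaf} and \eqref{c:step} give
\[
(G_k-G_{k+1})_+\le2\delta(M_k-G_k)+\zeta\quad\text{for }k<T,\qquad0\le2\delta(M_T-G_T)+\zeta.
\]
Summing yields $L\le2\delta W+b^r\zeta$. There are fewer than $b^r$ internal nodes, so \eqref{c:start} and \eqref{c:node} give $(1-G_0)_++V\le b^r\zeta$. By Lemma \ref{lem:tree} and \eqref{eq:param},
\[
L\le2\delta\kappa^r(b^r\zeta+bL)+b^r\zeta\le\tfrac12L+\tfrac32b^r\zeta.
\]
Thus $L\le3b^r\zeta$, and $G_T\ge G_0-L\ge1-4b^r\zeta$. Constraint \eqref{c:out} now gives $\chi(a^*_T)\sigma\ge4G_T-3-\zeta\ge1-17b^r\zeta$.
\end{proof}

Next, we derive the pass lower bound.

\begin{thm}[Streaming linear programming]\label{thm:lp}
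For all $\eta\in(0,1/2)$ and $C\ge1$ there is a constant $C'$ such that the following holds for all sufficiently large $d$. Consider feasible linear programs over $[-1,1]^d$ with at most $d^{C'}$ constraints, whose data are rational numbers in $[-1,1]$ of bit length $\mathcal O(\log d)$. Suppose that a randomized streaming algorithm with $d^C$ bits of memory performs one of the following tasks, with probability at least $2/3$ for every such program and every order of its constraints:
\begin{itemize}
\item[(a)] it finds a point that violates no constraint by more than $1/d$; or
\item[(b)] it estimates the optimal value with error less than $1$.
\end{itemize}
Then the algorithm makes at least $d^{1/2-\eta}$ passes. The same bound holds for two agents who divide the constraints and exchange messages of length $d^C$.
\end{thm}
\begin{proof}
Fix $r$ with $r/(2r+8)>1/2-\eta$. Let $b$ be the largest prime with $129\,b^{r+4}\le\sqrt d$, and let $\ell$ be the least integer with $b^\ell\ge d^{C+3}$. Then $\ell$ is bounded in terms of $r$ and $C$. For large $d$, we therefore have $\kappa^{r+1}\le b$, and \eqref{eq:big} holds with $K=T\le\sqrt d$ and $S=d^C$. The program above has at most $D^2\le d$ variables, and we add unused variables to reach $d$. It has polynomially many constraints. We divide \eqref{c:start}--\eqref{c:out} by $b$, which puts all data in $[-1,1]$.

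Give each constraint \eqref{c:step} to the owner of its table, and give all other constraints to agent 1. As noted in Section \ref{sec:motiv}, the agents can simulate the streaming algorithm with the same number of passes. In task (a), Lemma \ref{lem:lp} applies with $\zeta=b/d$. Since $17b^{r+1}<d$, the sign of $\sigma$ is $\chi(a_T^*)$. In task (b), the sign of the estimate is $\chi(a_T^*)$. By Lemma \ref{lem:pointer}, the number of passes is at least $(b^r-1)/2=\Theta(d^{r/(2r+8)})$. This exceeds $d^{1/2-\eta}$ for large $d$.
\end{proof}

\begin{rem}
The method of \cite{LSZZZ23} uses $\widetilde{\mathcal O}(\sqrt d\log(1/\epsilon))$ passes and $\widetilde{\mathcal O}(d^2)$ memory. By Theorem \ref{thm:lp}, the exponent $1/2$ cannot be lowered by allowing memory $d^C$ for any fixed $C$, even with unlimited running time.
\end{rem}

\section{Concluding Remarks}\label{sec:conclusion}
We studied incremental methods that are restricted only in the length of their messages. For two agents on the Euclidean ball, and in the parameter range of Corollary \ref{col:tight}, the number of passes is $\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$ up to a factor $d^\eta$. On the spectraplex it is $n\log(1/\epsilon)$ up to a factor $n^\eta$ when $\epsilon\le1/n$. The exponent $1/2$ is also optimal for streaming linear programs with polynomial memory. We have not shown that the factor $w^\eta$ can be made polylogarithmic. We have also not proved a matching upper bound on the spectraplex for $\epsilon>1/n$, and Theorem \ref{thm:lp} does not address the dependence on $\log(1/\epsilon)$.

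\section{Appendix}
\textit{Proof of Lemma \ref{lem:pointer}:}

Suppose that $2p\le K-1$. Replace the last message by the answer of agent 2, and append constant messages until there are $K-1$ in total. Message $j$ is sent by the owner of $\pi_j$. Draw all table entries independently and uniformly. Fix the shared randomness so that the success probability is still at least $2/3$.

Let $H_j$ consist of the first $j$ messages and $a^*_1,\ldots,a^*_j$. Message $j$ and $a^*_j$ are functions of $H_{j-1}$ and the input of the owner of $\pi_j$. By induction, the two inputs are conditionally independent given $H_j$. Let $\alpha_j$ be the expected total variation distance between the law of $a^*_{j+1}$ given $H_j$ and the uniform law. Then $\alpha_0=0$.

For $1\le j\le K-1$ and $s\in\Sigma$, let $\Delta(s,H_{j-1})\in[0,1]$ be the distance from uniform of the law of $\pi_{j+1}(s)$ given $H_{j-1}$. Given $H_{j-1}$, the table $\pi_{j+1}$ is independent of message $j$ and $a_j^*$ taken together. Hence
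\[
\alpha_j=\EX\,\Delta(a^*_j,H_{j-1})\le\alpha_{j-1}+\frac1B\sum_{s\in\Sigma}\EX\,\Delta(s,H_{j-1}).
\]
The entries of $\pi_{j+1}$ are independent. The mutual informations therefore satisfy
\[
\sum_{s}I(\pi_{j+1}(s);H_{j-1})\le I(\pi_{j+1};H_{j-1})\le K(S+\log_2B).
\]
By the inequalities of Pinsker and Jensen, $\alpha_j\le\alpha_{j-1}+\sqrt{K(S+\log_2B)/B}$. Relation \eqref{eq:big} gives $\alpha_{K-1}\le1/10$. The answer is a function of $H_{K-1}$, so it is correct with probability at most $1/2+1/B+1/10<2/3$. This is a contradiction. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{pre:upper}:}

In this proof, $\|\cdot\|$ is the Euclidean norm.

$(i)$ We use Algorithm \ref{alg:pr}.
\begin{algorithm}[ht]
\caption{Peaceman--Rachford splitting (\cite{LM79})}\label{alg:pr}
\begin{algorithmic}
\STATE \textbf{initialization}: $v:=0$.
\FOR{$t=1,\ldots,p$ and, within each pass, $i=1,2$}
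\STATE Agent $i$ computes $x_{i,t}:=\arg\min_{x\in\mathcal X}\{f_i(x)+\frac12\|x-v\|^2\}$ and sends $v:=2x_{i,t}-v$.
\ENDFOR
\STATE Return $\bar x_2$, where $\bar x_i\triangleq\frac1p\sum_tx_{i,t}$.
\end{algorithmic}
\end{algorithm}

Let $x^*$ be optimal, let $\|\xi\|\le1$, and put $\xi_1=\xi$ and $\xi_2=-\xi$. Consider a turn of agent $i$ that computes $x$ and replaces $v$ by $v^+$. The vector $v-x$ is a subgradient of $f_i$ on $\mathcal X$ at $x$, so
\begin{align*}
\|v-x^*-\xi_i\|^2-\|v^+-x^*+\xi_i\|^2&=4\ip{x-x^*}{v-x-\xi_i}\\
&\ge4\big(f_i(x)-f_i(x^*)-\ip{\xi_i}{x-x^*}\big).
\end{align*}
The left-hand sides telescope. By convexity,
\[
f_1(\bar x_1)+f_2(\bar x_2)+\ip\xi{\bar x_2-\bar x_1}-f(x^*)\le\frac{\|x^*+\xi\|^2}{4p}\le\frac1p.
\]
Maximizing over $\xi$ and using the Lipschitz continuity of $f_1$ gives $f(\bar x_2)-f(x^*)\le1/p$. All messages have norm $\mathcal O(p)$. Rounding each of them with error at most $p^{-2}$ changes the telescoping sum by $\mathcal O(1)$, and this needs $\mathcal O(d\log(dp))$ bits per message.

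$(ii)$ For the spectraplex, we work in its affine hull, with origin $I/n$ and dimension $d=n(n+1)/2-1\ge n$. In both cases, $\mathcal X$ lies between the centered balls of radii $1/d$ and $1$, and each $f_i$ is $d$-Lipschitz. We may assume that $f_i(0)=0$. The set $\{(x,s):x\in\mathcal X,\ f_i(x)\le s\le d+2\}$ has an $\mathcal O(d)$-self-concordant barrier $\phi_i$ (\cite{NN94}, Theorem 2.5.1), which agent $i$ can evaluate. Then $\Phi(y)\triangleq\phi_1(x,s_1)+\phi_2(x,s_2)$ is a barrier in $y=(x,s_1,s_2)$ with parameter $\nu=\mathcal O(d)$. Its domain has diameter at most $6d$ and contains the open ball of radius $1/d$ around $y_0=(0,d+1,d+1)$.

Let $\|\cdot\|_y$ be the norm defined by $\nabla^2\Phi(y)$, let $\psi(y,q)\triangleq\|\nabla\Phi(y)+q\|_y^*$, and let $\bar q=(0,1,1)$. We use the following facts (\cite{N04}, Sections 4.1--4.2):
\begin{itemize}
\item[(F1)] The open unit ball of $\|\cdot\|_y$ around $y$ lies in the domain. Also, $\|\nabla\Phi(y)\|_y^*\le\sqrt\nu$, and $\ip{\nabla\Phi(y)}{y'-y}\le\nu$ for all $y'$ in the domain.
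\item[(F2)] If $\psi(y,q)\le1/4$, a Newton step for $\Phi+\ip q\cdot$ gives a point $y^+$ with $\psi(y^+,q)\le1/9$.
\item[(F3)] If $\psi(y,t\bar q)\le1/4$, then $\ip{\bar q}y$ is within $2\nu/t$ of its infimum.
\item[(F4)] $\ip{\nabla\Phi(y)-\nabla\Phi(y')}{y-y'}\ge\|y-y'\|_y-1$.
\end{itemize}
In each pass, agent 1 sends the gradient and Hessian of $\phi_1$. Agent 2 updates $q$, takes a Newton step, and sends the new point. They maintain $\psi(y,q)\le1/8$. By (F1), $\|q\|_y^*\le2\sqrt\nu$, so multiplying $q$ by $1\pm1/(16\sqrt\nu)$ keeps $\psi\le1/4$, and (F2) applies.

The method starts from $y_0$ and $q=-\nabla\Phi(y_0)$, and it shrinks $q$ until $\|q\|\le1/(96d)$. It then replaces $q$ by $\bar q/(200d)$. This keeps $\psi\le1/4$ because $\|\cdot\|_y^*\le6d\|\cdot\|$. Finally, it enlarges $q=t\bar q$ until $t\ge2\nu/\epsilon$. This takes $\mathcal O(\sqrt d\log(d/\epsilon))$ passes in total, and by (F3) the last $x$ has accuracy $\epsilon$.

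It remains to bound the precision. Write $\mathrm{poly}$ for quantities bounded by a fixed polynomial in $d/\epsilon$. We always have $\|q\|\le\mathrm{poly}$. If $\|y'-y_0\|\le1/(2d)$, then (F1) gives $\|\nabla\Phi(y')\|\le2\nu d$. Whenever $\psi(y,q)\le1/4$, fact (F4) therefore yields $\|y-y'\|_y-1\le\frac14\|y-y'\|_y+\mathrm{poly}$ for all such $y'$. Hence the eigenvalues of $\nabla^2\Phi(y)$ lie between $(6d)^{-2}$ and $\mathrm{poly}$, and all transmitted quantities are bounded by $\mathrm{poly}$. With $\mathcal O(\log(d/\epsilon))$ bits per entry, the computed point is within any prescribed constant distance of $y^+$ in the norm $\|\cdot\|_{y^+}$. By self-concordance, the gap between $1/9$ and $1/8$ absorbs this error. Since $d=\Theta(w^2)$, the claim follows. \qed
\end{document}
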